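# A Note on the Number and Size of Node Aggregations in Benders Decomposition

Claude

*Autonomous unpublished manuscript*

In [11], Shapiro combines Zipkin's node aggregation [13] with Benders decomposition for capacitated plant location, and allows a new aggregation at every iteration. His error bound requires that customers who are aggregated together have nearly equal costs from all $m$ plants. With transportation costs in $[0,1]$ and total demand 1, an error of $\varepsilon$ may then call for about $(1/\varepsilon)^m$ aggregate nodes.

This note determines how much can be saved by changing the aggregation. Suppose that the method, with Shapiro's minimum-cost rule for aggregate nodes, uses at most $L$ different aggregations and must raise the master problem's bound to within $\varepsilon$ of the optimum. We show that in the worst case the largest aggregation needs

$$(t/\varepsilon)^{\Theta(m/t)} \text{ nodes}, \qquad\text{where } t = 1+\frac{\ln L}{\ln (1/\varepsilon)} .$$

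The lower bound holds for large $m$, all $\varepsilon\le 1/2$ and all $L\le e^{\beta m}$, where $\beta>0$ is an absolute constant, however the aggregations are chosen. In this range the matching upper bound holds when $L=1$ or $L\ge m^2$. For fixed $\varepsilon$, it follows that the worst-case total number of nodes, summed over the aggregations used, can be cut from $e^{\Theta(m)}$ to $e^{\Theta(\sqrt{m\ln m})}$ and no further.

The problem to be solved is

$$R=\min \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}+\sum_{i=1}^m f_iy_i \tag{1}$$

$$\text{s.t. }\ \sum_i x_{ij}=d_j,\qquad \sum_j x_{ij}\le K_iy_i,\qquad x_{ij}\ge 0,\qquad y_i\in\{0,1\}.$$

Throughout, the data are scaled so that $0\le c_{ij}\le 1$, $d_j>0$ and $\sum_j d_j=1$. A binary vector $y$ is *admissible* if $\sum_i K_iy_i\ge 1$, and we assume that one exists. By duality, the transportation cost of an admissible $y$ is

$$Q(y)=\max\Big\{\sum_j d_ju_j-\sum_i K_iy_iv_i \;:\; u_j-v_i\le c_{ij},\ v_i\ge0\Big\}. \tag{2}$$

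An *aggregation* $P$ is a partition of the customers into sets $N_1,\dots,N_S$, called its *nodes*. As in [11], the nodes are given the data

$$\bar d_s=\sum_{j\in N_s}d_j,\qquad \bar c_{is}=\min_{j\in N_s}c_{ij}. \tag{3}$$

The aggregated transportation problem has the value

$$Q_P(y)=\max\Big\{\sum_s \bar d_s\bar u_s-\sum_i K_iy_iv_i \;:\; \bar u_s-v_i\le \bar c_{is},\ v_i\ge0\Big\}. \tag{4}$$

Summing flows over each node shows that $Q_P(y)\le Q(y)$. In the same way, $Q_P(y)\le Q_{P'}(y)$ when $P'$ refines $P$.

The master problem of Shapiro's modified Benders method minimizes $\nu$ over admissible $y$, subject to the cuts found so far. Let $V$ be its value and $\tilde y$ its solution; initially $V=-\infty$ and $\tilde y$ is any admissible vector. The method selects an aggregation, finds an optimal $(\bar u,v)$ in (4) at $\tilde y$, and writes the cut

$$\nu\ \ge\ \sum_s\bar d_s\bar u_s+\sum_i (f_i-K_iv_i)y_i . \tag{5}$$

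It stops if $(V,\tilde y)$ already satisfies (5). The proof of Theorem 1 in [11] shows that $V\ge R-\varepsilon$ at that point, provided that $c_{ij}-\varepsilon\le\bar c_{is}$ for all $i$, $s$ and $j\in N_s$.

We call a collection $\mathcal L$ of aggregations a *library*, and we put

$$V(\mathcal L)=\min_{y\text{ admissible}}\Big\{f\cdot y+\max_{P\in\mathcal L}Q_P(y)\Big\}\ \le\ R .$$

**Lemma 1:** If the method uses only aggregations from $\mathcal L$, then $V\le V(\mathcal L)$ at every iteration. If it always selects a member of $\mathcal L$ that maximizes $Q_P(\tilde y)$, then it stops after finitely many iterations, with $V=V(\mathcal L)=f\cdot\tilde y+\max_{P\in\mathcal L} Q_P(\tilde y)$.

**Proof:** The constraints of (4) do not involve $y$. Hence the right side of a cut obtained from $P$ is at most $f\cdot y+Q_P(y)$ for every admissible $y$, which gives the first assertion. Under the stated rule, the cut written at $\tilde y$ takes the value $f\cdot \tilde y+\max_PQ_P(\tilde y)$ there. The method therefore stops no later than the first repetition of a trial vector. When it stops, $V\ge f\cdot \tilde y+\max_PQ_P(\tilde y)\ge V(\mathcal L)$. ||

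Accordingly, let $S^*(m,L,\varepsilon)$ be the least $S$ such that every problem (1) with $m$ plants has a library of at most $L$ aggregations, each with at most $S$ nodes, for which $V(\mathcal L)\ge R-\varepsilon$. The number of customers is unrestricted, and the library may depend on all the data. A lower bound on $S^*$ thus applies to every rule for choosing aggregations, whatever the number of cuts drawn from each.

Our examples depend on positive integers $k\le m/2$, $p\le m/4$ and $q$. There is one customer $j=(h,\gamma)$ for each sequence $h=(h_1,\dots,h_k)$ of distinct plants and each $\gamma\in\{0,1/q,\dots,(q-1)/q\}^k$. Demands are equal. The cost of serving $j$ from plant $h_a$ is $\gamma_a$, and the cost from any plant outside $H_j=\{h_1,\dots,h_k\}$ is 1.

Every $K_i$ equals 1, so capacities never bind. Identifying $y$ with its set of open plants, and writing $s(j)$ for the node containing $j$, we have

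$$Q(y)=\mathbf E_j\min_{i\in y}c_{ij},\qquad Q_P(y)=\mathbf E_j\min_{i\in y}\bar c_{i,s(j)},$$

where $j$ is a uniformly random customer. By symmetry, $Q(y)=\varphi(|y|)$ for some function $\varphi$. The saving from one more plant cannot increase as $y$ grows, so $\varphi$ is convex and nonincreasing. We give every plant the fixed cost $\varphi(p)-\varphi(p+1)$. Then every set of $p$ plants is optimal in (1).

**Lemma 2:** Let $\alpha=10^{-12}$ and $\kappa=pk/m$. Suppose that $k\le\alpha m$, that $\ln L\le\alpha p$, and that one of the following holds:

(a) $q=1$, $\ \varepsilon\le 1/2$ and $1/32\le\kappa\le1/16$;

(b) $\kappa\ge16$ and $q\varepsilon\le e^{-13\kappa}$.

Then, in the example above, every library of at most $L$ aggregations with $V(\mathcal L)\ge R-\varepsilon$ has a member with at least $(\alpha mq/k)^{k/4}$ nodes.

**Proof:** Put $\theta=p/(2m)=\kappa/(2k)$, $\ \rho=e^{-4\kappa}/6$ and $\delta=q\varepsilon$. Since $1/32\le \kappa\le k/4$, we have

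$$\frac{\ln(1/\rho)}{\theta}\le128k,\qquad \frac{\rho}{4}\ \ge\ 66^{-k}\ \ge\ 3^k(516\alpha)^{k/4}. \tag{6}$$

In both cases $\delta\le4\rho$, and in case (b) $\delta\le\rho^3/8$. We shall often use the fact that, given any of the other positions of a random customer, $h_a$ is uniform over at least $m/2$ plants and $\gamma_a$ is independently uniform over $q$ values.

*Step 1: one aggregation serves a well-spread family of plant sets.* Every $p$-set $y$ is optimal, so $Q_P(y)\ge Q(y)-\varepsilon$ for some $P\in\mathcal L$. Fix a $P$ for which this holds on a family $\mathcal A$ of at least $\binom mp/L$ sets of size $p$. Call $(y,j)$ an *error* if

$$\min_{i\in y}\bar c_{i,s(j)}<\min_{i\in y}c_{ij}.$$

The left side never exceeds the right, and in an error they differ by at least $1/q$. Hence

$$\Pr_j[(y,j)\text{ is an error}]\le\delta\qquad\text{for each }y\in\mathcal A. \tag{7}$$

For a set $B$ of plants, let $\mathcal A(B)$ consist of the members of $\mathcal A$ disjoint from $B$. Choose $W$ to maximize $|\mathcal A(W)|e^{\theta|W|}$. This is the usual way to extract a spread subfamily (see [1]), applied here to complements. Comparison with the empty set gives

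$$\frac1L\binom mp\le|\mathcal A(W)|e^{\theta|W|}\le\binom mp\Big(1-\frac{|W|}m\Big)^pe^{\theta|W|}\le\binom mp e^{-\theta|W|},$$

so $|W|\le(\ln L)/\theta\le2\alpha m$. Let $Y$ be uniform on $\mathcal A(W)$, and let $g(B)=\Pr[Y\cap B=\emptyset]$. Comparison of $W$ with $W\cup B$ gives

$$g(B)\le e^{-\theta|B\setminus W|}\qquad\text{for all }B. \tag{8}$$

*Step 2: many customers belong to nodes with few cheap plants outside $W$.* Let $B_s=\{i:\bar c_{is}<1\}$. Call the node $s$, and each of its customers, *narrow* if $g(B_s)\ge\rho$. By (6) and (8),

$$|B_s\setminus W|\le128k\qquad\text{for every narrow node } s. \tag{9}$$

A fixed $p$-set $y$ misses $H_j$ with probability at least $(1-2p/m)^k\ge e^{-4\kappa}=6\rho$. If it misses $H_j$ and $(y,j)$ is not an error, it also misses $B_{s(j)}$. By (7), $\mathbf E_j\,g(B_{s(j)})\ge6\rho-\delta\ge2\rho$. Customers who are not narrow contribute at most $\rho$ to this expectation, so

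$$\Pr_j[j\text{ is narrow}]\ge\rho. \tag{10}$$

*Step 3: narrow nodes record many costs exactly.* Call position $a$ of customer $j$ *exact* if $\bar c_{h_a,s(j)}=\gamma_a$. We claim that

$$\Pr_j[j\text{ is narrow and has fewer than }k/2\text{ exact positions}]\le\rho/2. \tag{11}$$

In case (a) all positions are exact, so assume (b).

For each set $E$ of plants with $g(E)\ge\rho$, fix a set $T=T(E)$ that maximizes $g(E\cup T)e^{\theta|T|/2}$ among sets disjoint from $W$. For all other $E$, put $T(E)=\emptyset$. When $g(E)\ge\rho$, maximality and (8) give

$$\rho\le g(E)\le g(E\cup T)e^{\theta|T|/2}\le e^{-\theta|T|/2}.$$

Together with (6), this yields

$$|T|\le256k,\qquad g(E\cup T)\ge\rho e^{-\theta|T|/2}\ge\rho^2. \tag{12}$$

Now let $j$ be narrow, and let $E$ be the set of plants in its exact positions. Since $E\subseteq B_{s(j)}$, we have $g(E)\ge\rho$. Put $T=T(E)$ and $Z_j=H_j\setminus(W\cup T)$.

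If $Y$ misses $E\cup T$ and meets $Z_j$, then the cheapest open plant for $j$ occupies a position that is not exact, so $(Y,j)$ is an error. By the maximality of $T$, this event has probability

$$g(E\cup T)-g(E\cup T\cup Z_j)\ \ge\ g(E\cup T)\big(1-e^{-\theta|Z_j|/2}\big).$$

When $|Z_j|\ge k/4$, this is at least $\rho^2(1-e^{-\kappa/16})\ge\rho^2/2$. By (7), narrow customers with $|Z_j|\ge k/4$ therefore have total probability at most $2\delta/\rho^2\le\rho/4$.

Any other customer counted in (11) has more than $k/4$ inexact positions whose plants lie in $W\cup T$. For such a customer there are disjoint sets of positions $A$ and $A'$, with $|A'|\ge k/4$, such that

$$h_a\in W\cup T(\{h_b:b\in A\})\qquad\text{for all }a\in A'.$$

Fix $A$ and $A'$, and condition on the $h_b$ with $b\in A$. The set on the right is then fixed, and it has at most $2\alpha m+256k\le258\alpha m$ elements. The displayed event thus has probability at most $(516\alpha)^{k/4}$. There are at most $3^k$ pairs $A,A'$, so by (6) these customers have total probability at most $\rho/4$. This proves (11).

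*Step 4: counting the nodes.* The probability that at least $k/4$ of the $h_a$ lie in $W$ is at most $2^k(4\alpha)^{k/4}\le\rho/4$. By (10) and (11), a random customer is therefore, with probability at least $\rho/4$, narrow and has at least $k/4$ exact positions with $h_a\notin W$.

If such a customer belongs to node $s$, each of these positions satisfies

$$(h_a,\gamma_a)\in\{(i,\bar c_{is}):i\in B_s\setminus W\}.$$

For a fixed narrow node, this is a fixed set of at most $128k$ pairs, by (9). One node thus accounts for probability at most $2^k(256k/(mq))^{k/4}$. By (6), the number of nodes of $P$ is at least

$$132^{-k}\Big(\frac{mq}{256k}\Big)^{k/4}\ \ge\ \Big(\frac{\alpha mq}{k}\Big)^{k/4}.\qquad ||$$

The examples force a node to record the names and costs of order $k$ plants. We show next that a record of this kind is enough for arbitrary costs and capacities. The dual values of a few customers give lower estimates of all the plant prices $v_i$. Those estimates tell almost every other customer which $k$ plants matter.

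To find the few customers, we let the plants elect them. We use Theorem 1 of Jiang, Munagala and Wang [6] on approximately stable committees. For unit weights, and voters who judge a committee by its best member, it gives the following statement.

> For every real $m\times M$ matrix $(b_{il})$ and every integer $1\le r\le M$, there is a set $C$ of $r$ columns such that each column $l$ satisfies $b_{il}>\max_{l'\in C}b_{il'}$ in fewer than $32m/r$ rows $i$.

Their committee has at most $r$ members, and adding members preserves the property.

**Lemma 3:** Let $q\ge8$ and $r\ge32$ be integers, and let $k=\lceil32m/r\rceil$. For any costs $c_{ij}\in[0,1]$ and demands $d_j$ summing to 1, there is a library $\mathcal L$ of at most $mq^{4r}$ aggregations, each with at most $\binom mk(q+1)^k$ nodes, such that

$$\max_{P\in\mathcal L}Q_P(y)\ge Q(y)-3/q$$

for all capacities and all admissible $y$.

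**Proof:** Let $G=\{0,1/q,\dots,1\}$, and let $c'_{ij}$ be $c_{ij}$ rounded up to $G$. A *panel* is a list of $r$ customers $l$, repetitions allowed, each with a label $a_l\in G$. It defines the price estimates

$$\hat v_i=\max_{l}\,(a_l-c'_{il}).$$

The *shortlist* of customer $j$ is the set of $k$ plants with the smallest values of $c'_{ij}+\hat v_i$, with ties broken by index. The panel's aggregation puts two customers in one node when they have the same shortlist and the same costs $c'$ on it. It has at most $\binom mk(q+1)^k$ nodes.

Fix a price vector $z\in G^m$, and put

$$a_j(z)=\min\{1,\ \min_i(c'_{ij}+z_i)\}\in G.$$

Consider a panel with the labels $a_l=a_l(z)$, so that $\hat v_i\le z_i$ for all $i$. We say that it *covers* $j$ if $a_j(z)-c'_{ij}>\hat v_i$ for fewer than $k$ plants. We claim that

$$\bar c_{i,s(j)}+z_i\ge a_j(z)-1/q\qquad\text{for all }i\text{ and all covered }j. \tag{13}$$

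Let $j'$ be in the same node as $j$. If $i$ is on their shortlist, then $c'_{ij'}+z_i=c'_{ij}+z_i\ge a_j(z)$. Since $j$ is covered, some plant $i_0$ on the shortlist has $c'_{i_0j}+\hat v_{i_0}\ge a_j(z)$. For $i$ off the shortlist, it follows that

$$c'_{ij'}+z_i\ \ge\ c'_{ij'}+\hat v_i\ \ge\ c'_{i_0j'}+\hat v_{i_0}\ =\ c'_{i_0j}+\hat v_{i_0}\ \ge\ a_j(z).$$

As $c_{ij'}\ge c'_{ij'}-1/q$, this proves (13).

Next we find a small supply of panels, using the sample compression argument of Littlestone and Warmuth [7]. Draw $M=r(1+q^2)$ customers independently with probabilities $d_j$. Call the sample *good for $z$* if some $r$ of its positions, labeled by $a(z)$, form a panel that leaves uncovered a demand of at most $1/q$.

The committee theorem, applied to $b_{il}=a_l(z)-c'_{il}$, shows that some $r$ positions always cover the whole sample. On the other hand, fix $r$ positions and condition on their customers. If they leave more than $1/q$ of the demand uncovered, they cover the other $rq^2$ draws with probability at most $e^{-rq}$. Hence the sample fails to be good for $z$ with probability at most

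$$\binom Mr e^{-rq}\le\big((1+q^2)e^{1-q}\big)^r<\frac1{q+1}.$$

As in Newman [8], we now fix the randomness by a union bound. For a given $z$, $m$ independent samples all fail with probability less than $(q+1)^{-m}$, and there are $(q+1)^m$ vectors $z$. So there are $m$ samples such that each $z$ has a good one among them.

Let $\mathcal L$ consist of the aggregations of all panels formed from $r$ positions of one of these samples, with arbitrary labels in $G$. Then

$$|\mathcal L|\le m\big(e(1+q^2)(q+1)\big)^r\le mq^{4r}.$$

Finally, fix the capacities and an admissible $y$. Take an optimal $(u,v)$ in (2), so that $u_j=\min_i(c_{ij}+v_i)$. Subtracting $\min_iv_i$ from all variables does not lower the objective, because $\sum_iK_iy_i\ge1$. After this change $0\le u_j\le1$. We may then replace each $v_i$ by $\min\{v_i,1\}$ without losing feasibility or optimality.

Let $z$ be $v$ rounded up to $G$, so that $u_j\le a_j(z)$. Choose $P\in\mathcal L$ from a panel labeled by $a(z)$ that leaves at most $1/q$ of the demand uncovered. Put $\bar u_s=\min_i(\bar c_{is}+v_i)$, which makes $(\bar u,v)$ feasible in (4). By (13), $\bar u_{s(j)}\ge u_j-2/q$ for covered $j$. For all other $j$, $\bar u_{s(j)}\ge0\ge u_j-1$. Therefore

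$$Q_P(y)\ \ge\ \sum_jd_j\bar u_{s(j)}-\sum_iK_iy_iv_i\ \ge\ Q(y)-3/q.\qquad ||$$

The library of Lemma 3 does not depend on the capacities or the fixed costs. By the next result, a library tailored to them can in the worst case gain only a constant factor in the exponent, over the stated range.

**Theorem 1:** There is an absolute constant $\beta>0$ with the following property. Let $m\ge1/\beta$, $\ 0<\varepsilon\le1/2$ and $1\le L\le e^{\beta m}$, and put $t=1+\ln L/\ln(1/\varepsilon)$. Then

$$S^*(m,L,\varepsilon)\ \ge\ (t/\varepsilon)^{\beta m/t},$$

even for problems with equal demands, equal fixed costs and nonbinding capacities. If in addition $L=1$ or $L\ge m^2$, then

$$S^*(m,L,\varepsilon)\ \le\ (t/\varepsilon)^{4100\,m/t}.$$

**Proof:** Write $\lambda=\ln(1/\varepsilon)$, so that $\ln L\le t\lambda$, and take $\beta=\alpha^3$. Then $t\le3\alpha^3m$.

For the lower bound, let $k=\lfloor\alpha^2m/t\rfloor$. We have

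$$\frac{\alpha^2m}{2t}\le k\le\alpha^2m,\qquad \frac mk\le6\alpha m,\qquad \frac{\alpha m}{k}\ge\frac t\alpha .$$

If $\lambda<500$, take $q=1$ and $p=\lceil m/(32k)\rceil$. Then $p\le m/4$ and $1/32\le\kappa\le1/16$. Also $\alpha p\ge t/(32\alpha)\ge t\lambda\ge\ln L$. Case (a) of Lemma 2 applies, and since $1/\alpha\ge e^{25}\ge\varepsilon^{-1/20}$, it gives

$$S^*\ge(t/\alpha)^{k/4}\ge(t/\varepsilon)^{k/80}.$$

If $\lambda\ge500$, take $q=\lfloor\varepsilon^{-1/2}\rfloor$ and $p=\lceil\max\{16m/k,\ (\ln L)/\alpha\}\rceil$. Then $p\le m/4$, $\ \ln L\le\alpha p$, and

$$16\le\kappa\le17+\alpha\lambda\le\lambda/26 .$$

Thus $q\varepsilon\le e^{-\lambda/2}\le e^{-13\kappa}$. Case (b) gives

$$S^*\ge(tq/\alpha)^{k/4}\ge(t/\varepsilon)^{k/8}.$$

Since $k/80\ge\beta m/t$, the lower bound follows in both cases.

For the upper bound, let $q=\lceil4/\varepsilon\rceil$, so that $q\ge8$ and $q+1\le5/\varepsilon\le\varepsilon^{-4}$.

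If $t<1025$, which includes the case $L=1$, group the customers by their entire cost vectors rounded up to multiples of $1/q$. This single aggregation lowers each cost by at most $1/q$. It has at most $(q+1)^m\le(t/\varepsilon)^{4100m/t}$ nodes.

If $t\ge1025$ and $L\ge m^2$, apply Lemma 3 with $r=\lfloor(t-1)/32\rfloor\ge32$. The library satisfies $V(\mathcal L)\ge R-\varepsilon$, and the number of its members is at most $me^{16\lambda r}\le m\sqrt L\le L$. Since $t\le34r$ and $t\le m$, the shortlist length $k=\lceil32m/r\rceil$ is at most $1089m/t$. Each member has at most $(em(q+1)/k)^k\le(t/\varepsilon)^k$ nodes. ||

Let $\Lambda(m,\varepsilon)$ be the least number such that every problem (1) with $m$ plants has a library with $V(\mathcal L)\ge R-\varepsilon$ whose members have at most $\Lambda$ nodes in total.

**Corollary 1:** For sufficiently large $m$ and $e^{-\sqrt m}\le\varepsilon\le1/2$,

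$$\ln\Lambda(m,\varepsilon)=\Theta\Big(\sqrt{m\,\ln(1/\varepsilon)\,\ln(m/\varepsilon)}\Big),$$

with absolute implied constants.

**Proof:** Let $\sigma$ denote the square root, and let $\lambda=\ln(1/\varepsilon)$. Then $\lambda\sqrt m\le\sigma\le\sqrt2\,m$. Take $L=\lfloor e^{\beta\sigma/2}\rfloor$, which lies between $m^2$ and $e^{\beta m}$ for large $m$. Now $t=\Theta(\sigma/\lambda)$ lies between constant multiples of $\sqrt m$ and $m$, so $\ln(t/\varepsilon)=\Theta(\ln(m/\varepsilon))$. Theorem 1 gives

$$\ln S^*=\Theta\big(m\lambda\ln(m/\varepsilon)/\sigma\big)=\Theta(\sigma).$$

The definitions give $\min\{L,S^*\}\le\Lambda\le LS^*$, and the result follows. ||

Theorem 1 shows where the closeness condition of [11] can be relaxed. A single aggregation needs $(1/\varepsilon)^{\Theta(m)}$ nodes in the worst case, so there the condition loses only a constant factor in the exponent. The same is true of any scheme that only refines its aggregation, since the last aggregation dominates the others. Larger savings require regrouping the customers. For fixed $\varepsilon$ and a fixed $a\ge2$, allowing $m^a$ aggregations lowers the worst-case node count to $\exp\Theta(m\ln\ln m/\ln m)$. Subproblems of size polynomial in $m$ require $e^{\Omega(m)}$ different aggregations in the worst case.

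With the library of Lemma 3 and the selection rule of Lemma 1, the method stops at a $\tilde y$ with $f\cdot\tilde y+Q(\tilde y)\le V+3/q\le R+3/q$. One unaggregated transportation problem then supplies the flows. We make no claim about the flows obtained by the proportional disaggregation of [11]. Nor do we claim a matching upper bound throughout $1<L<m^2$. The constants have not been optimized, and the results describe rates of growth rather than models of practical size.

Error bounds for a given aggregation of a location problem are surveyed in [4]. Adaptive partition methods for stochastic programs group scenarios by their dual solutions [12], and have been combined with Benders decomposition [9]. We know of no earlier bounds that relate the number of aggregations to their size.

The closest earlier results come from communication complexity. With zero-one costs and nonbinding capacities, a library is a two-message protocol for set disjointness: the holder of $y$ names an aggregation, and a random customer answers with its node. Babai, Frankl and Simon [3] discovered the $\sqrt m$ scale for disjointness of independent sets. The use of samples from one party's distribution to shrink that party's set goes back to them.

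With an unrestricted number of messages, $O(\sqrt{m\log(1/\varepsilon)})$ bits suffice [5]. Andoni, Jiang and Weinstein [2] give bounds of this order up to logarithmic factors, and consider unequal message lengths. Sağlam and Tardos [10] showed that limiting the number of messages costs iterated logarithmic factors for sparse sets. These results do not treat capacities or general costs. The exponent in Corollary 1 exceeds the bound of [5] by the factor $\sqrt{\ln(m/\varepsilon)}$, and Lemma 2 shows that the modified Benders method cannot avoid this factor.
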